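# Linear Convergence of Plug-and-Play Algorithms with Indefinite Kernel Denoisers: The Exact Penalty Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinha, Kumar, Athalye, and Chaudhury proved that scaled Plug-and-Play (PnP) ISTA and ADMM converge linearly when the denoiser comes from a symmetric positive semidefinite kernel. This hypothesis excludes nonlocal means (NLM) with its usual box window. We remove semidefiniteness and weaken symmetry to equality of row and column sums. For ADMM, we determine the exact range of penalties $\rho$ for which linear convergence is guaranteed, in terms of bounds on the row sums and on the smallest eigenvalue of the kernel. This range always contains $(0,6+4\sqrt2)$, and it expands to $(0,\infty)$ as the kernel becomes semidefinite. The constant $6+4\sqrt2$ is optimal for box-window NLM, for every window and patch size. We also bound the convergence rate. For symmetric kernels, we extend the result to smooth convex losses using an explicit norm.

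## I. Introduction

Plug-and-Play (PnP) methods reconstruct an image by placing a denoiser inside a splitting algorithm [1]. For kernel denoisers such as NLM [2], Sinha et al. [3] established global linear convergence for inpainting, deblurring, and superresolution. Their theorem requires a positive semidefinite kernel, which they obtain by tapering the search window of NLM with a hat function. As they point out, the usual box window does not guarantee this property. We determine exactly what remains of their theorem without it.

The task is to recover $x\in\mathbb R^n$ from noisy measurements $b\approx Ax$. Except in Theorem 5, the loss is

$$f(x)=\tfrac12\|Ax-b\|_2^2. \tag{1}$$

The denoiser is built from a fixed nonnegative kernel matrix $K$:

$$W=D^{-1}K,\qquad D=\operatorname{diag}(Ke)=\operatorname{diag}(d_1,\dots,d_n), \tag{2}$$

where $e$ is the all-ones vector. We call the $d_i$ the degrees.

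### A. PnP algorithms

We study the same algorithms as [3], which were introduced in [4]. **Sc-PnP-ISTA** with step size $\gamma$ is

$$x_{k+1}=W\big(x_k-\gamma D^{-1}\nabla f(x_k)\big).$$

**Sc-PnP-ADMM** with penalty $\rho>0$ is

$$
\begin{aligned}
x_{k+1}&=\operatorname{prox}_{D,\rho f}(y_k-z_k),\\
y_{k+1}&=W(x_{k+1}+z_k),\\
z_{k+1}&=z_k+x_{k+1}-y_{k+1},
\end{aligned}
$$

where $\operatorname{prox}_{D,\rho f}(w)$ minimizes $\frac12(x-w)^\top D(x-w)+\rho f(x)$.

Put $u_k=y_k+z_k$. For $k\ge1$ we have $u_k=x_k+z_{k-1}$, and therefore $y_k=Wu_k$ and $z_k=u_k-Wu_k$. This gives the usual Douglas–Rachford form

$$u_{k+1}=T(u_k),\qquad T(u)=u-Wu+\operatorname{prox}_{D,\rho f}(2Wu-u). \tag{3}$$

For the loss (1), both updates are affine. With $E=D^{-1}A^\top A$, their linear parts are

$$P=W(I-\gamma E),\qquad R=I-W+(I+\rho E)^{-1}(2W-I). \tag{4}$$

If $R$ has spectral radius below one, then $u_k$ converges linearly to a limit that does not depend on the initialization. The same then holds for $x_k$, $y_k$, and $z_k$.

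### B. Contributions

1. **The exact threshold.** Consider the symmetric kernels with degrees in $[d_-,d_+]$ and $K\succeq-\kappa I$. Linear convergence of Sc-PnP-ADMM holds throughout this class if and only if
$$\rho<\rho_*:=\min_{d_-\le d\le d_+}\left(d+\frac{d^2}{\min\{\kappa,\,d-2\}_+}\right). \tag{5}$$
The case $\kappa=0$ gives $\rho_*=\infty$, which is the convergence guarantee of [3]. With $\kappa=\infty$, the result also covers nonsymmetric kernels with equal row and column sums. In all cases, $\rho_*\ge6+4\sqrt2\approx11.66$ (Theorem 3).

2. **Box-window NLM.** The threshold is exactly $6+4\sqrt2$ for every window radius and patch shape (Theorem 6).

3. **Rates and general losses.** We bound the rate for all $\rho<\rho_*$ (Theorem 4). For symmetric kernels, the same threshold holds for smooth convex losses (Theorem 5).

The corresponding extension for ISTA is routine. We record it in Proposition 3.

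### C. Organization

Section II describes the kernels, reviews earlier results, and gives the example behind (5). Section III states the inequality on which the analysis rests. Sections IV and V treat convergence and rates, and Section VI treats NLM. The auxiliary results are proved in the Appendix.

### D. Notation

We write $\sigma(M)$, $\varrho(M)$, $\mathcal N(M)$, and $\operatorname{fix}(M)$ for the spectrum, spectral radius, null space, and fixed space of $M$. The semidefinite order is $\preceq$. On $\mathbb C^n$, we use $\langle u,v\rangle_D=u^*Dv$ and its norm $\|\cdot\|_D$. We put $t_+=\max\{t,0\}$, $1/0=\infty$, and $1/\infty=0$.

## II. Background

### A. Kernel denoiser

Given a guide image $\Gamma$, a patch shape $\Pi\subset\mathbb Z^2$ containing the origin, a bandwidth $h$, and a window radius $r\ge1$, the box-window NLM kernel is

$$K_{ij}=\exp\Big(-\frac1{2h^2}\sum_{l\in\Pi}(\Gamma_{i+l}-\Gamma_{j+l})^2\Big)\,\mathbf 1\{\|i-j\|_\infty\le r\}. \tag{6}$$

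It is symmetric and irreducible, with unit diagonal. On a large grid it is indefinite even for a constant guide, because the Fourier transform of a box changes sign. We need only the following properties.

**Assumption 1.** *$K$ is nonnegative, $K_{ii}\ge1$ for all $i$, and $Ke=K^\top e$.*

**Assumption 2.** *$\|A\|_2\le1$ and $\mathcal N(A)\cap\operatorname{fix}(W)=\{0\}$.*

The last condition is the restricted nullity property of [3]. It is necessary for $\varrho(R)<1$, since $R$ fixes every vector in the intersection. For irreducible $K$, it reduces to $Ae\ne0$. Assumption 2 then holds for inpainting, deblurring, and superresolution [3, Sec. IV].

**Remark 1.** Every irreducible stochastic matrix $W$ with positive diagonal comes from a kernel satisfying Assumption 1. Take $K=\operatorname{diag}(\pi)W$, where $\pi$ is the left Perron vector of $W$, scaled so that $\min_i\pi_iW_{ii}=1$. The algorithms are then run with $D=\operatorname{diag}(\pi)$. This weighting is standard for nonreversible Markov chains [11].

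Let $d_+$ be an upper bound on the degrees, and define

$$\mathcal V(u)=\|u\|_D^2-\|Wu\|_D^2,\qquad L=D-\tfrac12(K+K^\top).$$

Under Assumption 1, $u^*Lu=\frac12\sum_{i,j}K_{ij}|u_i-u_j|^2$.

**Proposition 1.** *Under Assumption 1, for all $u\in\mathbb C^n$,*

$$\|u-Wu\|_2^2\le\mathcal V(u),\qquad u^*Lu\le\tfrac12d_+\mathcal V(u), \tag{7}$$

*and $\mathcal N(L)=\operatorname{fix}(W)$. If $K$ is symmetric, then $D+K\succeq2I$, and $W$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$ with $\sigma(W)\subset(-1,1]$.*

These elementary facts are proved in Appendix A.

### B. Prior work

Extending the analysis of symmetric denoisers in [5], Sinha et al. obtained the following result.

**Theorem 1** ([3, Thms. 3 and 4]). *Let $K$ be symmetric, positive semidefinite, nonnegative, and irreducible, with unit diagonal. For inpainting, deblurring, and superresolution, $\|P\|_D<1$ whenever $0<\gamma<2$. If $W$ is invertible, then also $\|R\|_D<1$ for all $\rho>0$.*

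They remark that invertibility can be dropped. The closest result without semidefiniteness is due to Banerjee and Chaudhury.

**Theorem 2** ([6, Thm. 1.3]). *Let $W$ be doubly stochastic, with $W^\top W$ and $WW^\top$ irreducible. Let $E$ be symmetric and positive semidefinite, with $Ee\ne0$. Then the matrices in (4) have spectral radius below one for $0<\gamma,\rho<2/\varrho(E)$.*

They also show by examples that the stability limit of ADMM can be larger, and describe it as hard to predict. Mukherjee, Sinha, and Chaudhury [7] allow negative eigenvalues at every penalty by running Douglas–Rachford splitting with $(I+W)/2$ in place of $W$. This restores semidefiniteness but changes the fixed-point equation. More generally, cocoercivity of one operator is known to compensate for limited nonmonotonicity of the other [8].

An argument that knows only $\sigma(W)\subset(-1,1]$ and $\sigma(E)\subset[0,1]$ cannot go beyond $\rho=2$. Indeed, for the scalars $W=\lambda<0$ and $E=1$, we have $R>1$ once $\rho>1+1/|\lambda|$. We use the fact that $W$ and $E$ are coupled through $D$. Eigenvalues of $W$ near $-1$ require large degrees, and large degrees make $E$ small.

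### C. A counterexample

Kernels of constant degree already limit the penalty.

**Proposition 2.** *Let $d>2$ and $0<\tau\le d-2$. There is a symmetric irreducible kernel with unit diagonal, entries in $[0,1]$, $D=dI$, and smallest eigenvalue $-\tau$, for which the following holds. If $A=I$ and $\rho\ge d+d^2/\tau$, then $\varrho(R)\ge1$, and $(y_k)$ is unbounded for some $b$ and some initialization.*

*Proof.* Split the pixels into two groups of the same size $N\ge d$. Put $K_{ij}=(d+\tau)/(2N)$ for pixels in different groups, and $K_{ij}=(d-\tau-2)/(2N-2)$ for distinct pixels in the same group. Every row sum is $d$.

Let $w$ equal $1$ on one group and $-1$ on the other. Then $Kw=-\tau w$. On $\{e,w\}^\perp$, the only eigenvalue of $K$ is $1-(d-\tau-2)/(2N-2)>0$. By (4),

$$Rw=\xi w,\qquad \xi=1+\frac\tau d-\frac{d+2\tau}{d+\rho}, \tag{8}$$

and $\xi\ge1$ exactly when $\rho\ge d+d^2/\tau$. For $b=w$ and $y_0=z_0=0$, we obtain the unbounded sequence

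$$y_k=-\frac{\tau\rho}{d(d+\rho)}\,(1+\xi+\dots+\xi^{k-1})\,w.\qquad\blacksquare$$

## III. PnP with Indefinite Kernel Denoisers

We will show that Proposition 2 describes the worst case. Unequal degrees, nonsymmetric weights, and forward operators that do not commute with $W$ cause no further loss.

**Definition 1.** For $0\le\kappa\le\infty$ and $1\le d_-\le d_+<\infty$, the class $\mathcal K=\mathcal K(\kappa,d_-,d_+)$ consists of the kernels that satisfy Assumption 1 and have all degrees in $[d_-,d_+]$. If $\kappa<\infty$, we also require $K=K^\top\succeq-\kappa I$.

We first locate the minimum in (5). It is infinite exactly when $\kappa=0$ or $d_+\le2$. Otherwise, the function being minimized equals

$$6+2(d-2)+\frac4{d-2}\quad(2<d\le2+\kappa),\qquad d+\frac{d^2}\kappa\quad(d\ge2+\kappa). \tag{9}$$

It decreases up to $d^\sharp=2+\min\{\kappa,\sqrt2\}$ and increases afterwards. The minimum is therefore attained at the point $d_0$ of $[d_-,d_+]$ nearest to $d^\sharp$, and it is at least $6+4\sqrt2$.

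The next lemma controls the denoising residual with weights that vary from pixel to pixel.

**Lemma 1.** *Let Assumption 1 hold. Suppose that either $\Phi=2I$, or $K$ is symmetric and $\Phi$ is a positive definite diagonal matrix with $\Phi\preceq D+K$. Then, for all $u,w\in\mathbb C^n$,*

$$\mathcal V(u)+2\operatorname{Re}w^*(u-Wu)+w^*(2\Phi^{-1}-D^{-1})w\ge0.$$

A suitable choice of $\Phi$ gives the inequality that replaces semidefiniteness. The essential point is that one number $\zeta$ works for all degrees at once.

**Lemma 2.** *There is $\zeta\in(0,1]$ such that, for all $K\in\mathcal K$ and $u,g\in\mathbb C^n$,*

$$\mathcal V(u)+2\zeta\operatorname{Re}g^*(u-Wu)+(2\zeta-1)\,g^*D^{-1}g+\frac2{\rho_*}\|g\|_2^2\ge0. \tag{10}$$

*If $\rho_*=\infty$, one can take $\zeta=1$. Otherwise, one can take $\zeta=(d_0-\tau)/(d_0+\tau)$, where $\tau=\min\{\kappa,d_0-2\}$.*

The proofs are in Appendices B and C. From now on, we write

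$$\delta=1-\rho/\rho_*.$$

## IV. Linear Convergence of PnP

The proof of Theorem 1 for ADMM uses that $2W-I$ is nonexpansive. This fails as soon as $W$ has a negative eigenvalue. We work directly with the eigenvalues of $R$, which may be complex.

**Theorem 3.** *Fix a class $\mathcal K$ and a penalty $\rho>0$. The following are equivalent.*

1. *$\rho<\rho_*$.*
2. *For every $K\in\mathcal K$ and every $A$ satisfying Assumption 2, we have $\varrho(R)<1$. Hence Sc-PnP-ADMM converges linearly to a reconstruction that does not depend on the initialization.*

*Proof.* If $\rho\ge\rho_*$, Proposition 2 with $d=d_0$ and $\tau=\min\{\kappa,d_0-2\}$ gives a kernel in $\mathcal K$ for which the second statement fails.

Let $\rho<\rho_*$. Suppose that $Ru=\xi u$, with $\|u\|_D=1$ and $|\xi|>1/2$. Define

$$p=u-Wu,\qquad x=(I+\rho E)^{-1}(2W-I)u,\qquad g=\rho A^\top Ax.$$

Then $x+D^{-1}g=2Wu-u$ and $\xi u=p+x$. Consequently,

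$$Wu=\xi u+D^{-1}g,\qquad p=(1-\xi)u-D^{-1}g,\qquad x=(2\xi-1)u+D^{-1}g. \tag{11}$$

Introduce the real numbers

$$X=g^*x=\rho\|Ax\|_2^2,\qquad J=g^*D^{-1}g,\qquad Y=J-X,$$

$$\varepsilon=1-|\xi|^2,\qquad q=\operatorname{Re}\frac{\xi-1}{2\xi-1}.$$

Since $D\succeq I$ and $\|A\|_2\le1$,

$$0\le J\le\|g\|_2^2\le\rho X. \tag{12}$$

The last identity in (11) gives $(2\xi-1)g^*u=-Y$. Because $Y$ is real,

$$\operatorname{Re}\big((\xi-1)g^*u\big)=-qY,\qquad \operatorname{Re}(\xi g^*u)=-(1-q)Y.$$

The first two identities in (11) now yield

$$\mathcal V(u)=\varepsilon+2(1-q)Y-J,\qquad \operatorname{Re}g^*p=qY-J. \tag{13}$$

Substituting (13) in (10) and using (12), we obtain

$$2\delta X\le\varepsilon-2(1-\zeta)\,qY. \tag{14}$$

The Möbius map $t\mapsto(t-1)/(2t-1)$ sends the circle $|t|=|\xi|$ to a circle symmetric about the real axis. The real points of the image come from $t=\pm|\xi|$, so

$$\frac{|\xi|-1}{2|\xi|-1}\le q\le\frac{|\xi|+1}{2|\xi|+1}\le\frac34. \tag{15}$$

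Now suppose that $|\xi|\ge1$. Then $\varepsilon\le0$ and $0\le q\le3/4$. Since $\mathcal V(u)\ge0$, (13) forces $Y\ge0$. The right side of (14) is thus nonpositive, and $X=0$. It follows that $Ax=0$, $g=0$, and $J=Y=0$.

By (13), $\mathcal V(u)=\varepsilon\le0$, so (7) gives $Wu=u$. Then (11) gives $\xi=1$ and $x=u$. The real and imaginary parts of $u$ therefore lie in $\mathcal N(A)\cap\operatorname{fix}(W)$. Hence $u=0$, a contradiction. $\blacksquare$

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

1. *Sc-PnP-ADMM converges linearly for $\rho<6+4\sqrt2$.*
2. *If $K=K^\top\succeq-\kappa I$ with $0<\kappa\le\sqrt2$, it converges linearly for $\rho<6+2\kappa+4/\kappa$.*
3. *A symmetric kernel gives $\varrho(R)<1$ for every $\rho>0$ and every admissible $A$ if and only if it is positive semidefinite.*
4. *If $W$ is doubly stochastic with $W_{ii}\ge\alpha>0$, then PnP-ADMM with the Euclidean proximal map converges linearly for $\rho<1+1/(1-2\alpha)_+$.*

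*The ranges in parts 1, 2, and 4 cannot be enlarged.*

*Proof.* Parts 1 and 2 follow from (9). In part 3, sufficiency is the case $\kappa=0$. For necessity, suppose that $K$ has a negative eigenvalue. Then $W$, which is similar to $D^{-1/2}KD^{-1/2}$, has an eigenvalue $\lambda<0$. For $A=I$, we have $R\to I-W$ as $\rho\to\infty$, and $\varrho(I-W)\ge1-\lambda>1$.

For part 4, take $K=W/\alpha$, $d_\pm=1/\alpha$, and $\kappa=\infty$. The Euclidean algorithm with penalty $\rho$ is the scaled algorithm with penalty $\rho/\alpha$. Optimality in each case follows from Proposition 2. $\blacksquare$

## V. Contraction Factor

We express the rates through

$$\omega=\lambda_{\min}(L+A^\top A).$$

Proposition 1 and Assumption 2 give $\omega>0$, and testing with $e$ gives $\omega\le1$. Throughout this section, $K\in\mathcal K$.

### A. Contraction factor for ISTA

Negative eigenvalues are harmless for ISTA, as was observed for doubly stochastic denoisers in [6], [7]. The following bound is a quantitative adaptation of the argument in [3].

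**Proposition 3.** *Under Assumption 2, for $0<\gamma<2$,*

$$\|P\|_D^2\le\big(1+\gamma(2-\gamma)\,\omega/d_+^2\big)^{-1}.$$

*Proof.* Let $y=(I-\gamma E)x$. The operator $E$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$, with spectrum in $[0,1]$. On this interval, $1-(1-\gamma t)^2\ge\gamma(2-\gamma)\,t(1-\gamma t)^2$. Together with (7), this gives

$$\|x\|_D^2-\|Px\|_D^2\ge\gamma(2-\gamma)\|Ay\|_2^2+\mathcal V(y)\ge\frac{\gamma(2-\gamma)\,\omega}{d_+}\|y\|_2^2.$$

Finally, $d_+\|y\|_2^2\ge\|y\|_D^2\ge\|Px\|_D^2$. $\blacksquare$

### B. Contraction factor for ADMM

For $\rho<\rho_*$, put

$$\eta=\Big(1-\frac\rho{\rho_*}\Big)\,\frac{\rho}{(1+\rho)^2}\,\frac{\omega}{d_+^2}.$$

**Theorem 4.** *Under Assumption 2, if $\rho<\rho_*$, then $\varrho(R)^2\le1-\eta/24$.*

*Proof.* Let $\xi$ be an eigenvalue of $R$. By Theorem 3, $\varepsilon=1-|\xi|^2>0$. Since $\eta\le1$, we may assume that $\varepsilon\le1/4$. Then (11)–(15) apply, and we keep their notation. We have $(1+|\xi|)(2|\xi|-1)\ge1$, so (15) gives $-\varepsilon\le q\le3/4$.

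If $q\ge0$, then (13) and $\mathcal V(u)\ge0$ give $Y\ge-2\varepsilon$. If $q<0$, we use $Y\le J=\|Wu-\xi u\|_D^2\le4$. In both cases, $-qY\le4\varepsilon$. From (12)–(14), we conclude that

$$X\le\frac{9\varepsilon}{2\delta},\qquad \mathcal V(u)\le\varepsilon+(1-2q)J\le\varepsilon+\tfrac32\rho X.$$

Since $\xi u=x+p$ and $|\xi|^2\ge3/4$, (7) gives $\|Au\|_2^2\le3\big(X/\rho+\mathcal V(u)\big)$. Also, $\|u\|_2^2\ge1/d_+$. Therefore,

$$\frac\omega{d_+}\le u^*Lu+\|Au\|_2^2\le\frac72d_+\Big(\mathcal V(u)+\frac X\rho\Big)\le\frac72\cdot\frac{27}4\,d_+\frac{(1+\rho)^2}{\rho}\,\frac\varepsilon\delta.$$

Hence $\varepsilon\ge\eta/24$. $\blacksquare$

For symmetric kernels, we can exhibit a norm in which every step contracts, and the loss need not be quadratic. With $\zeta$ as in Lemma 2, define

$$m(\lambda)=\tfrac12\big(1+\lambda-\zeta(1-\lambda)\big)^2+1-2\lambda,\qquad \|u\|_m^2=\langle u,m(W)u\rangle_D. \tag{16}$$

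Pairing a quadratic Lyapunov function with a cocoercivity inequality is a standard technique [9]. The choice (16) is what allows us to reach $\rho_*$.

**Theorem 5.** *Let $K\in\mathcal K$ be symmetric, let $\rho<\rho_*$, and let $f$ be convex with $1$-Lipschitz gradient. Then $\frac13\|u\|_D^2\le\|u\|_m^2\le5\|u\|_D^2$, and the map $T$ in (3) has the following properties.*

1. *$T$ is nonexpansive in $\|\cdot\|_m$. If it has a fixed point, then Sc-PnP-ADMM converges from every initialization.*
2. *Suppose that, for some $A$ satisfying Assumption 2 and all $x,x'$,*
$$(\nabla f(x)-\nabla f(x'))^\top(x-x')\ge\|A(x-x')\|_2^2.$$
*Then $T$ is a contraction in $\|\cdot\|_m$, with factor at most $(1-\eta/400)^{1/2}$.*

*Proof.* For $-1<\lambda\le1$, let

$$\psi(\lambda)=\frac12-\zeta+\frac{\zeta^2(1-\lambda)}{2(1+\lambda)}\ \ge\ -\frac12.$$

Expanding (16) gives

$$m=(1-\lambda^2)(1+\psi)+\lambda(2\lambda-1). \tag{17}$$

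Thus $m\ge\frac12-\lambda+\frac32\lambda^2\ge\frac13$. Moreover, $m$ is convex, with $m(1)=1$ and $m(-1)=3+2\zeta^2\le5$. This proves the norm bounds.

Consider the quadratic form

$$Q_\lambda(a,c)=ma^2-m(\lambda a-c)^2-2c\big((2\lambda-1)a-c\big)+2\psi c^2.$$

Its matrix is

$$\begin{pmatrix}m(1-\lambda^2)&m\lambda-(2\lambda-1)\\ m\lambda-(2\lambda-1)&2+2\psi-m\end{pmatrix}.$$

By (17), the determinant is $m^2-(2\lambda-1)^2$. It is nonnegative, because $m+(2\lambda-1)\ge0$ by (16), and

$$m-(2\lambda-1)=(1-\lambda)\big(2-\lambda+(1+\lambda)\psi\big)\ge\tfrac32(1-\lambda)^2.$$

The first diagonal entry is positive for $\lambda<1$, while $Q_1(a,c)=(1+2\psi)c^2$. Hence $Q_\lambda$ is positive semidefinite for all $\lambda\in(-1,1]$.

Now take two inputs of $T$, with difference $u$. Let $x^{(1)}$ and $x^{(2)}$ be the corresponding outputs of the proximal map, and put

$$x=x^{(1)}-x^{(2)},\quad g=\rho\big(\nabla f(x^{(1)})-\nabla f(x^{(2)})\big),\quad v=D^{-1}g,\quad X=g^\top x.$$

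The optimality condition of the proximal map gives $x=(2W-I)u-v$. The two values of $T$ therefore differ by $Wu-v$.

By the Baillon–Haddad theorem, a $1$-Lipschitz gradient of a convex function is $1$-cocoercive [10]. Thus $\|v\|_D^2\le\|g\|_2^2\le\rho X$. Applying (10) with $-\zeta(I+W)^{-1}v$ in place of $u$ gives

$$\langle v,\psi(W)v\rangle_D\le\|g\|_2^2/\rho_*\le(1-\delta)X. \tag{18}$$

Let $a_i$ and $c_i$ be the coordinates of $u$ and $v$ in a $D$-orthonormal eigenbasis of $W$, with eigenvalues $\lambda_i$. Put $\mathcal Q=\sum_iQ_{\lambda_i}(a_i,c_i)\ge0$. Then

$$\Delta:=\|u\|_m^2-\|Wu-v\|_m^2=\mathcal Q+2X-2\langle v,\psi(W)v\rangle_D\ge\mathcal Q+2\delta X. \tag{19}$$

In particular, $T$ is nonexpansive.

Semidefiniteness also gives $Q_\lambda(a,0)\le2Q_\lambda(a,c)+2Q_\lambda(0,c)$. Summing over the eigenbasis and using (18), we get $\frac13\mathcal V(u)\le2\mathcal Q+4(1+\rho)X$. With (19), this yields

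$$X\le\frac\Delta{2\delta},\qquad \mathcal V(u)\le\frac{6(1+\rho)\Delta}\delta. \tag{20}$$

For part 1, take the two inputs to be $u_k$ and a fixed point. The sequence $(u_k)$ is bounded, and the values of $\Delta$ are summable over $k$. Since $u_k-T(u_k)=(u-Wu)+v$, (7) and (20) show that $u_k-T(u_k)\to0$. Every cluster point of $(u_k)$ is therefore a fixed point. The $m$-distance to that point is nonincreasing, so the whole sequence converges.

For part 2, we have $X\ge\rho\|Ax\|_2^2$ and $u=x+2(u-Wu)+v$. Hence $\|Au\|_2^2\le3\big(X/\rho+4\mathcal V(u)+\rho X\big)$. By (7) and (20),

$$\omega\|u\|_2^2\le\frac{25}2d_+\mathcal V(u)+3\Big(\rho+\frac1\rho\Big)X\le80\,d_+\frac{(1+\rho)^2}\rho\,\frac\Delta\delta.$$

Since $\|u\|_m^2\le5d_+\|u\|_2^2$, we obtain $\Delta\ge(\eta/400)\|u\|_m^2$. $\blacksquare$

### C. Discussion

The bounds can be stated in the parameters used in [3]. Suppose that $K$ is irreducible. Let $\lambda_2$ be the second largest eigenvalue of $I-D^{-1}L$, which equals $W$ when $K$ is symmetric. Put $\nu=\min\{1,1-\lambda_2\}$, and let $\mu=\|Ae\|_2^2/n$ be the sampling rate.

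Write $u=te+w$ with $e^\top w=0$. Since $D\succeq I$, we have $u^\top Lu\ge\nu\|w\|_2^2$. Also, $\sqrt\mu\,\|te\|_2\le\|Au\|_2+\|w\|_2$, so $\mu\|u\|_2^2\le2\|Au\|_2^2+3\|w\|_2^2$. Thus $\omega\ge\mu\nu/3$, and

$$\varrho(R)^2\le1-\Big(1-\frac\rho{\rho_*}\Big)\frac{\rho}{(1+\rho)^2}\,\frac{\mu\nu}{72\,d_+^2}.$$

For semidefinite kernels, the factor $1-\rho/\rho_*$ equals one. The estimate in [3, Thm. 8] for deblurring and superresolution carries an additional factor $1/n$, which its authors suspected to be avoidable. Their estimate is in the $D$-norm, whereas ours concern the spectral radius and the equivalent norm (16).

## VI. Application to Nonlocal Means

The kernel in Proposition 2 was constructed abstractly. We now show that the same obstruction occurs for (6). We work on a periodic square grid and write $S$ for decimation by a factor $s$ in each direction. The model $A=SB$, with a blur $B$, includes inpainting ($B=I$), deblurring ($s=1$), and superresolution.

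**Theorem 6.** *Fix a window radius $r\ge1$, a patch shape $\Pi$, and $s\in\{1,\dots,r\}$.*

1. *If $\rho<6+4\sqrt2$, then Sc-PnP-ADMM with the kernel (6) converges linearly for every guide, every bandwidth, and every $A$ with $\|A\|_2\le1$ and $Ae\ne0$.*
2. *If $\rho>6+4\sqrt2$, then there are arbitrarily large grids, each with a guide and a bandwidth, for which the following holds. For $A=SB$ with any blur $B$ sufficiently close to $I$, the sequence $(y_k)$ is unbounded for every $b$ and almost every initialization.*

*Proof.* Part 1 follows from Corollary 1.

For part 2, let $t=s\lfloor r/s\rfloor$, so that $t\le r<2t$. Take a grid whose side is a multiple of $2t$ and exceeds $2r$. On this grid, consider the lattice and the sign pattern

$$\Lambda=\{(at,a't):a\equiv a'\ (\mathrm{mod}\ 2)\},\qquad \chi_i=(-1)^{\lfloor i_1/t\rfloor}.$$

The only nonzero points of $\Lambda$ in the search window are the four points $(\pm t,\pm t)$. A shift by any of them reverses the sign of $\chi$.

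Give the cosets of $\Lambda$ distinct integer labels, and let $\ell_i$ be the label of pixel $i$. Take $h=1$ and $\Gamma=M\ell+\epsilon\chi$, where $M$ is large and $\epsilon>0$ is defined by

$$\exp(-2\epsilon^2|\Pi|)=(1+\sqrt2)/4.$$

An affine change of intensities, with $h$ rescaled accordingly, places the guide in $[0,1]$ without changing $K$.

If $j-i=(\pm t,\pm t)$, then $K_{ij}=(1+\sqrt2)/4$. If $j-i\notin\Lambda$, the centers of the two patches differ by at least $M-2\epsilon$, so $K_{ij}\to0$ as $M\to\infty$. The limiting kernel $K_\infty$ therefore has constant degree $d=2+\sqrt2$.

Let $w$ equal $\chi$ on $\Lambda$ and zero elsewhere. Then $K_\infty w=-\sqrt2\,w$. Since $\Lambda\subset s\mathbb Z^2$, we also have $S^\top Sw=w$. Thus (8) holds for $K_\infty$ and $A=S$, with $\tau=\sqrt2$. Here $d+d^2/\tau=6+4\sqrt2<\rho$, so $\xi>1$. By continuity of the spectral radius, $\varrho(R)>1$ for large finite $M$ and all $B$ near $I$.

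The vectors $u$ for which $(R^ku)$ is bounded then form a proper subspace. Hence the values of $u_1$ that give a bounded orbit of (3) lie in a proper affine subspace. The map $(y_0,z_0)\mapsto u_1$ is affine and onto, so $(u_k)$ is unbounded for almost every initialization.

Finally, suppose that $(y_k)$ is bounded. Then $z_{k+1}$ equals $\big(I-(I+\rho E)^{-1}\big)z_k$ plus a bounded term. This matrix has $D$-norm below one, so $(z_k)$ and $(u_k)$ are bounded too. Thus $(y_k)$ is unbounded whenever $(u_k)$ is. $\blacksquare$

## VII. Conclusion

Linear convergence of scaled PnP does not require a semidefinite or symmetric kernel. For ADMM, the price of dropping these hypotheses is exactly the restriction (5) on the penalty. In particular, NLM can be used with its original box window for every $\rho<6+4\sqrt2$, and no larger constant is valid for all guides.

The threshold is a worst-case statement. The guide in Theorem 6 is synthetic and the blur is weak, so a particular image and forward model may tolerate a larger penalty. We have not optimized the constants in the rate bounds. We do not know whether (5) remains valid when the kernel is nonsymmetric and the loss is also nonquadratic.

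## Appendix

### A. Proof of Proposition 1

Put $y=Wu$, $p=u-y$, and

$$\mathcal V_i=\sum_jK_{ij}|u_j-y_i|^2=\sum_jK_{ij}|u_j|^2-d_i|y_i|^2.$$

The $j$th column sum of $K$ is $d_j$, so $\sum_i\mathcal V_i=\mathcal V(u)$.

The matrix $K'=K-I$ is nonnegative, has row sums $d_i-1$, and satisfies $\sum_jK'_{ij}(u_j-y_i)=-p_i$. By the Cauchy–Schwarz inequality, $|p_i|^2\le(d_i-1)(\mathcal V_i-|p_i|^2)$. Equivalently,

$$|p_i|^2\le(1-1/d_i)\,\mathcal V_i. \tag{21}$$

It follows that $\sum_jK_{ij}|u_j-u_i|^2=\mathcal V_i+d_i|p_i|^2\le d_i\mathcal V_i$. Summing these two inequalities over $i$ gives (7).

If $Wu=u$, then $u^*Lu=\operatorname{Re}u^*(D-K)u=0$, so $Lu=0$. Conversely, $Lu=0$ implies $u_i=u_j$ whenever $K_{ij}>0$, so $Wu=u$.

For symmetric $K$, the matrix $DW=K$ is symmetric, so $W$ is self-adjoint for $\langle\cdot,\cdot\rangle_D$. For real $u$,

$$u^\top(D+K)u=\tfrac12\sum_{i,j}K_{ij}(u_i+u_j)^2\ge2\|u\|_2^2.$$

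Together with $D-K=L\succeq0$, this gives $\sigma(W)\subset(-1,1]$. $\blacksquare$

### B. Proof of Lemma 1

Let $\Phi=2I$. By (21) and the arithmetic–geometric mean inequality,

$$2|w_i||p_i|\le\mathcal V_i+(1-1/d_i)|w_i|^2.$$

Summing over $i$ proves the claim.

Now let $K$ be symmetric. For $-1<\lambda\le1$ and $a,c\in\mathbb C$,

$$(1-\lambda^2)|a|^2+2(1-\lambda)\operatorname{Re}(\bar ca)+\Big(\frac2{1+\lambda}-1\Big)|c|^2=\frac{1-\lambda}{1+\lambda}\,\big|(1+\lambda)a+c\big|^2\ge0.$$

Apply this to the coordinates of $u$ and $D^{-1}w$ in a $D$-orthonormal eigenbasis of $W$. Since $(I+W)^{-1}=(D+K)^{-1}D$, summing gives

$$\mathcal V(u)+2\operatorname{Re}w^*(u-Wu)+w^*\big(2(D+K)^{-1}-D^{-1}\big)w\ge0.$$

The claim follows from $(D+K)^{-1}\preceq\Phi^{-1}$. $\blacksquare$

### C. Proof of Lemma 2

Put $\beta=(1+\zeta)^2-2$ and $c=2/\rho_*$. By Lemma 1 with $w=\zeta g$, it suffices to find an admissible $\Phi=\operatorname{diag}(\phi_i)$ such that

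$$2\zeta^2/\phi_i\le\beta/d_i+c\qquad\text{for all }i. \tag{22}$$

If $\rho_*=\infty$, then $\zeta=1$, and (22) reads $\phi_i\ge d_i$. Take $\Phi=D$ if $\kappa=0$, and $\Phi=2I$ if $d_+\le2$.

Let $\rho_*<\infty$. Then $d_0>2$, $\tau>0$, and $c=2\tau/(d_0(d_0+\tau))$. Since $1+\zeta=2d_0/(d_0+\tau)$,

$$\frac\beta{d_0}+c=\frac{4d_0}{(d_0+\tau)^2}-\frac2{d_0+\tau}=\frac{2\zeta^2}{d_0-\tau}. \tag{23}$$

Recall that $d_0$ is the point of $[d_-,d_+]$ nearest to $d^\sharp=2+\min\{\kappa,\sqrt2\}$. We distinguish three cases. In the last two, $\kappa$ is finite, so $K$ is symmetric.

*Case 1: $d_0<2+\kappa$.* Take $\Phi=2I$. Here $\tau=d_0-2$ and $\zeta=1/(d_0-1)$, so $\beta$ has the sign of $2+\sqrt2-d_0$. If $\beta>0$, then $d_0<d^\sharp$, and so $d_0=d_+$. If $\beta<0$, then $d_0>d^\sharp$, and so $d_0=d_-$. Whatever the sign of $\beta$, we have $\beta/d_i\ge\beta/d_0$. Now (22) follows from (23).

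*Case 2: $d_0\ge2+\kappa$ and $d_0=d_-$.* Here $\tau=\kappa$. Take $\Phi=D-\kappa I$, which is positive definite and satisfies $\Phi\preceq D+K$. By (23), the function $d\mapsto(d-\kappa)(\beta/d+c)$ equals $2\zeta^2$ at $d_0$. For $d\ge d_0$, its derivative is

$$c+\kappa\beta/d^2\ge c-\kappa/d_0^2\ge0,$$

where we used $\beta\ge-1$ and $d_0\ge\kappa$. This proves (22).

*Case 3: $d_0\ge2+\kappa$ and $d_0>d_-$.* Then $d_0\le d^\sharp$, which forces $d_0=2+\kappa$ and $\kappa\le\sqrt2$. Thus $\zeta=1/(1+\kappa)$, $\zeta d_0=1+\zeta$, and $0\le\beta\le2$. The function

$$F(d)=\frac{2\zeta^2d}{\beta+cd}$$

is positive and concave on $(0,\infty)$. By (23), $\beta+cd_0=\zeta^2d_0$, and so

$$F(d_0)=2,\qquad \theta:=F'(d_0)=\frac{2\beta}{(\zeta d_0)^2}=\frac{2\beta}{\beta+2}\in[0,1].$$

Take $\Phi=2(1-\theta)I+\theta(D-\kappa I)$. Both $2I$ and $D-\kappa I$ are dominated by $D+K$, so $\Phi\preceq D+K$. By concavity,

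$$\phi_i=2+\theta(d_i-d_0)\ge F(d_i)>0,$$

which is (22). $\blacksquare$
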